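# The Gaussian Measure of Well-Posed Subhomogeneous Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subhomogeneous deep equilibrium models, such as $z=\tanh(Wz)+\alpha+y$ with $y\ge0$, were proposed as implicit networks whose fixed point is unique for any weights $W$. Uniqueness can in fact fail, and we determine how much of this guarantee any theory can recover. If $W\in\mathbb R^{n\times n}$ has independent $N(0,g^2/n)$ entries and $g$ exceeds a constant, the fixed point is unique for all inputs with probability
$$\exp\Big(-\Theta\big(\min\{\,n\,g^6\ln g,\ \ n^{7/4}(\ln n)^{1/4}\,\}\big)\Big).$$
In comparison, the known conditions based on monotonicity, contraction, diagonal stability or signs hold with probability at most $e^{-cn^2}$. The optimal order is attained by an explicit construction. Shifting all entries of a Gaussian matrix by one constant and its diagonal by another, a relative change of $n^{-1/8+o(1)}$, gives a model that is well-posed at every weight scale. No deterministic shift of smaller order has this effect.

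## 1. Introduction

A Deep Equilibrium (DEQ) model defines its hidden representation as the solution of a fixed-point equation (Bai et al., 2019). For this to define a function of the input, the solution must be unique. Uniqueness is usually enforced by restricting the weights, so one would like the restriction to be as mild as possible.

Sittoni and Tudisco (2024) proposed to remove the restriction altogether. Their subhomogeneous model (SubDEQ) is
$$z=\sigma(Wz)+y,\qquad y\in\mathbb R^n_+,\tag{1}$$
where $y$ is the injected input and $\sigma$ is a positive subhomogeneous activation, such as $\tanh+1.2$. Their Theorem 3.7 and Table 2 assert uniqueness for every $W$. This fails already for two neurons (Example 3.2). The direct repair of their argument forces every row of $W$ to have a single sign, which leaves a fraction $2^{-n(n-1)}$ of all matrices.

This raises two questions. Do positivity and subhomogeneity allow substantially more weights than the earlier theories? And how many can they allow at most?

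In this work, we answer both questions for the Gaussian measure, up to constant factors in the exponent. We first give a new sufficient condition, in which saturated neurons are allowed to violate monotonicity. At a fixed initialization gain it holds with probability $e^{-\Theta(n)}$, against at most $e^{-cn^2}$ for the known conditions. It holds at all weight scales simultaneously with probability $\exp(-\Theta(n^{7/4}(\ln n)^{1/4}))$. We then prove matching bounds for every possible condition, by constructing an input with multiple equilibria outside an exceptional set of the same order. Finally, we show that positivity is the source of the improvement: with signed inputs, the best possible probability is $e^{-\Theta(n^2)}$.

## 2. Related work

Most uniqueness criteria concern the equation $v=\sigma(Wv+b)$ with arbitrary $b\in\mathbb R^n$. They rely on monotone operators (Winston and Kolter, 2020), diagonal stability (Revay et al., 2020), Perron–Frobenius bounds (El Ghaoui et al., 2021), or non-Euclidean contraction (Jafarpour et al., 2021). For linear-threshold networks, the relevant condition is that $I-W$ has positive principal minors (Nozari and Cortés, 2021). Substituting $v=z-y$ and $b=Wy$ shows that any criterion of this kind gives uniqueness in (1) for signed inputs too. Theorem 3.5 therefore limits all of them at once. A second line of work uses nonlinear Perron–Frobenius theory, either with nonnegative weights (Gabor et al., 2024) or with subhomogeneous activations (Sittoni and Tudisco, 2024; Bourgerie et al., 2026).

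Random equilibrium networks have mostly been studied at a fixed input, through stability thresholds (Agarwala and Schoenholz, 2022) or the expected number of equilibria (Touboul, 2026). Random weights with a negative mean are standard in mean-field neuroscience (Kadmon and Sompolinsky, 2015). Our question concerns all inputs simultaneously, and we know of no earlier large-deviation estimate for it.

We borrow several tools. Our convergence proof uses the Fenchel–Young gap as a Lyapunov function, as do Hofbauer and Sandholm (2007) and the recent proof that diagonally stable firing-rate networks are globally stable (arXiv:2612.15707). We also use Maurey's sampling argument (Pisier, 1981), the link between sign reversal and principal minors (Fiedler and Pták, 1966), and the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava (2012).

## 3. Well-posed weights

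Vector inequalities and activations are understood entrywise, and $\mathbf 1$ is the all-ones vector. We write $A_{ST}$ for the submatrix with rows $S$ and columns $T$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A *Gaussian matrix* has independent $N(0,1)$ entries, and $G$ is always an $n\times n$ Gaussian matrix.

Throughout, $\sigma\in C^1(\mathbb R)$ is nondecreasing, $\sigma'(0)>0$, and there are constants $\beta,\bar\beta,\mu>0$ with
$$\beta\le\sigma(t)\le\bar\beta,\qquad |t|\,\sigma'(t)\le\mu\,\sigma(t)\qquad\text{for all }t\in\mathbb R.$$
The second condition says that $\sigma$ is $\mu$-subhomogeneous. These assumptions cover $\tanh+\alpha$ for every $\alpha>1$. Since $\sigma$ is bounded, (1) always has a solution by Brouwer's theorem.

**Definition 3.1 (Well-posed weights).** Let $\mathcal U_n$ be the set of $W\in\mathbb R^{n\times n}$ for which (1) has exactly one solution for each $y\in\mathbb R^n_+$. Define $\mathcal U_n^\pm$ in the same way with $y\in\mathbb R^n$. Let
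$$\mathcal C_n=\{W:\ tW\in\mathcal U_n\text{ for all }t>0\}.$$

Every valid uniqueness criterion describes a subset of $\mathcal U_n$. If the criterion is insensitive to the scale of the weights, it describes a subset of $\mathcal C_n$.

**Example 3.2.** Let $\sigma=\tanh+\alpha$, $y=0$ and $W=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Each of the three roots of $t=\tanh 2t$ gives a fixed point $(\alpha+t,\alpha-t)$. This holds for every $\alpha>1$, hence for arbitrarily small $\mu$.

**Remark 3.3.** The map $F(z)=\sigma(Wz)+y$ satisfies $|F'(z)z|\le\mu F(z)$, which is the hypothesis of Sittoni and Tudisco. The last inequality of their proof uses the stronger property $|F'(z)|\,z\le\mu F(z)$ for $z>0$. If row $i$ of $W$ has both signs, this property fails far out on any positive ray with $(Wz)_i=0$. So it holds for $G$ with probability at most $2^{-n(n-1)}$.

### 3.1. Main result: The measure of the well-posed weights

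Set
$$R_n=n^{7/4}(\ln n)^{1/4},\qquad R(n,g)=\min\{n\,g^6\ln g,\ R_n\}.$$
All proofs are given in Appendix A.

**Theorem 3.4.** There are $c,C,g_0,n_0>0$, depending only on $\sigma$, such that for all $n\ge n_0$ and $g\ge g_0$,
$$e^{-C\,R(n,g)}\ \le\ \mathbb P\Big(\frac{g}{\sqrt n}\,G\in\mathcal U_n\Big)\ \le\ e^{-c\,R(n,g)}.$$
Moreover, $e^{-CR_n}\le\mathbb P(G\in\mathcal C_n)\le e^{-cR_n}$.

The gain $g$ may depend on $n$. The exponent stops growing at $g\asymp(n/\ln n)^{1/8}$. Without the sign constraint on the input, the answer is different.

**Theorem 3.5.** There are $c,C,g_0,n_0>0$, depending only on $\sigma$, such that for all $n\ge n_0$ and $g\ge g_0$,
$$e^{-Cn^2}\ \le\ \mathbb P\Big(\frac{g}{\sqrt n}\,G\in\mathcal U^\pm_n\Big)\ \le\ e^{-cn^2}.$$

| Condition on $W=gG/\sqrt n$, with $g\ge g_0$ | $-\ln\mathbb P$ |
|---|---|
| Nonnegative weights | $n^2\ln2$ |
| Single-signed rows (Remark 3.3) | $n(n-1)\ln2$ |
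| Best possible condition for signed inputs | $\Theta(n^2)$ |
| Best possible scale-invariant condition for (1) | $\Theta(R_n)$ |
| Best possible condition for (1) | $\Theta(R(n,g))$ |

*Table 1. Cost of uniqueness guarantees. Section 4 attains the orders in the last two rows.*

## 4. Monotonicity up to saturation

Let $K=2\max\{\bar\beta,\ \sup_t(1+|t|)\sigma'(t)\}$, which is finite by subhomogeneity, and let $a=1/(4K)$.

**Definition 4.1.** A matrix $W$ is *monotone up to saturation*, briefly $W\in\mathcal M_n$, if
$$x^\top Wx\ \le\ a\sum_{i=1}^n\big(1+|(Wz)_i|\big)\,x_i^2\qquad\text{for all }x\in\mathbb R^n\text{ and all }z\ge\beta\mathbf 1.\tag{2}$$

This class contains every $W$ with $W+W^\top\preceq0$. It is much larger because only positive states $z$ are tested, and these may be unable to keep many neurons unsaturated.

**Proposition 4.2.** We have $\mathcal M_n\subseteq\mathcal U_n$. Moreover, for $W\in\mathcal M_n$, $y\ge0$ and $\theta=(1+4K^2\|W\|^2)^{-1}$, the iteration
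$$z_{j+1}=(1-\theta)z_j+\theta\big(\sigma(Wz_j)+y\big),\qquad z_0=y+\sigma(0)\mathbf 1,$$
converges to the fixed point with error $O\big((1-\theta/4)^{j/2}\big)$.

Small shifts move a Gaussian matrix into this class.

**Theorem 4.3.** There are an absolute constant $D$ and a constant $q_0=q_0(\sigma)$ with the following property. For $q_0\le q\le n^{1/4}$, set
$$k=n/q,\qquad s=\lceil k/\ln q\rceil,\qquad m=q/\sqrt s.$$
Then, with probability at least $1-3e^{-k}$:

1. $t\,(G-m\mathbf 1\mathbf 1^\top)\in\mathcal M_n$ for all $0<t\le a/(D\sqrt k)$;
2. $t\,(G-m\mathbf 1\mathbf 1^\top-D\sqrt k\,I)\in\mathcal M_n$ for all $t>0$.

Informally, the rank-one shift leaves only about $k$ neurons unsaturated at any positive state, and the diagonal shift controls the interactions among them. The two shifts have sizes
$$\|m\mathbf 1\mathbf 1^\top\|_F^2\le nq^3\ln q,\qquad \|D\sqrt k\,I\|_F^2=D^2n^2/q.\tag{3}$$
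At $q_*=(n/\ln n)^{1/4}$ both are $O(R_n)$, whereas $\mathbb E\|G\|_F^2=n^2$. This size cannot be improved.

**Corollary 4.4.** The least Frobenius norm of a deterministic matrix $E$ with $\mathbb P(G+E\in\mathcal C_n)\ge1/2$ is $\Theta\big(n^{7/8}(\ln n)^{1/8}\big)$.

## 5. Obstructions to uniqueness

Multiple equilibria appear when some neurons can be unsaturated together and also reinforce one another.

**Definition 5.1.** A set $S\subseteq[n]$ is *balanced* for $W$ if $(W\zeta)_S=0$ for some $\zeta>0$. A square matrix $A$ is *$\kappa$-excitable* if some $x\ne0$ satisfies $x_i(Ax)_i\ge\kappa x_i^2$ for all $i$.

**Lemma 5.2.** Let $W$ be invertible, and let $W_{SS}$ be $\kappa$-excitable with $\kappa\sigma'(0)>1$. Then $W\notin\mathcal U_n^\pm$. If $S$ is also balanced for $W$, then $W\notin\mathcal U_n$.

For our bounds, these obstructions must be found even in very atypical matrices. We treat excitability first.

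**Proposition 5.3.** There is an absolute $c>0$ such that, for all large $r$, an $r\times r$ Gaussian matrix is $c\sqrt r$-excitable with probability at least $1-e^{-cr^2}$.

Requiring balance as well gives the counterpart of Theorem 4.3.

**Theorem 5.4.** There are absolute constants $c,q_1>0$ with the following property. If $q_1\le q\le(n/\ln n)^{1/4}$, then with probability at least $1-\exp(-c\,nq^3\ln q)$, the matrix $G$ has a balanced set $S$ for which $G_{SS}$ is $c\sqrt{n/q}$-excitable.

## 6. Conclusions

Subhomogeneity does not remove the need to constrain the weights, but together with positivity it makes the constraint far weaker than the known ones. Measured by $-\ln\mathbb P$, the cost falls from order $n^2$ to order $n$ at a fixed gain, and to order $n^{7/4}(\ln n)^{1/4}$ without a bound on the gain. Both orders are optimal.

Our constants are large and not optimized, and the input that produces multiple equilibria may have large norm. Normalized layers, convolutional weights and the undamped iteration are not covered by our results.

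## A. Proofs

The positive constants $c,C$ may change from line to line. Besides Hoeffding's inequality, we use the following facts. For (F1) and (F3) see Vershynin (2012).

- **(F1)** A $k\times N$ Gaussian matrix has norm above $\sqrt k+\sqrt N+t$ with probability at most $e^{-t^2/2}$.
- **(F2)** $\mathbb P(\chi^2_\nu>2\nu+t)\le e^{-t/4}$, since $\mathbb Ee^{\chi_\nu^2/4}=2^{\nu/2}$.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points. On a $1/2$-net, $\max_x\|Ax\|\ge\|A\|/2$.
- **(F4)** Let $8\mid k$, and let $P$ be an orthogonal projector on $\mathbb R^k$ of rank at least $k/2$. There is a set $S$ of $k/8$ coordinates such that $\|P\lambda\|\ge\|\lambda\|/\sqrt8$ for all $\lambda$ supported in $S$. This is Theorem 2 of Spielman and Srivastava (2012), with $L=P$, $v_i=e_i$ and $\epsilon=1/2$.

### Proof (Proposition 4.2)

For all real $t,t'$ we have
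$$|\sigma(t')-\sigma(t)|\le\frac{K\,|t'-t|}{1+|t|}.\tag{4}$$
Indeed, if $|t'-t|\le(1+|t|)/2$, every intermediate point $\tau$ has $1+|\tau|\ge(1+|t|)/2$, and the mean value theorem applies. Otherwise, use $|\sigma(t')-\sigma(t)|\le\bar\beta$.

Let $z,z'$ solve (1), and put $x=z'-z=\sigma(Wz')-\sigma(Wz)$. Monotonicity of $\sigma$ and (4) give
$$x^\top Wx\ge\frac1K\sum_i\big(1+|(Wz)_i|\big)x_i^2.\tag{5}$$
Since $z\ge\beta\mathbf 1$, condition (2) forces $x=0$.

For convergence, let $\Psi(h)=\sum_i\int_0^{h_i}\sigma$, with convex conjugate $\Psi^*$. Define
$$\Gamma(h,v)=\Psi(h)+\Psi^*(v)-h^\top v.$$
This function is convex in $v$ and vanishes at $v=\sigma(h)$. Put $V_j=\Gamma(Wz_j,z_j-y)$. Then $V_0$ is finite, and all iterates satisfy $z_j\ge\beta\mathbf 1$.

Fix $j$, and write $h=Wz_j$, $v=z_j-y$ and $r=\sigma(h)-v$. Integrating (4) gives, for all $w$,
$$\Psi(h+w)\le\Psi(h)+\sigma(h)^\top w+\frac K2\sum_i\frac{w_i^2}{1+|h_i|}.\tag{6}$$
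Insert this into $\Psi^*(v)\ge(h+w)^\top v-\Psi(h+w)$ and maximize over $w$. The result is
$$V_j\ge\frac1{2K}\sum_i(1+|h_i|)r_i^2.$$
Hence $\|r\|^2\le2KV_j$ and, by (2), $r^\top Wr\le V_j/2$.

Convexity gives $\Gamma(h,v+\theta r)\le(1-\theta)V_j$. Applying (6) with $w=\theta Wr$, we obtain
$$V_{j+1}\le(1-\theta)V_j+\theta(1-\theta)\,r^\top Wr+\tfrac K2\theta^2\|Wr\|^2\le\big(1-\tfrac\theta2+K^2\|W\|^2\theta^2\big)V_j\le\big(1-\tfrac\theta4\big)V_j.$$
So the steps $z_{j+1}-z_j=\theta r$ decay at the stated rate, and the limit solves (1). $\square$

### Proof (Theorem 4.3)

Taking $q_0$ large makes both $q$ and $n$ large. In particular, $s\le2k/\ln q\le k$. Put $\eta=s^{-1/2}$, so that $m=q\eta$. The grid
$$\mathcal N=\{\zeta\in s^{-1}\mathbb Z^n:\ \zeta\ge0,\ \|\zeta\|_1\le3\}$$
has $\binom{n+3s}{3s}\le\big(e+\frac{en}{3s}\big)^{3s}\le q^{6s}\le e^{12k}$ points.

*Step 1: three events.* We claim that, for an absolute constant $C_1$, each of the following fails with probability at most $e^{-k}$.

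- **(E1)** $\|G\|\le3\sqrt n$.
- **(E2)** $\|G_{SJ}\|_F^2\le2s(|S|+k)$ for all $S,J\subseteq[n]$ with $|J|=s$.
- **(E3)** $4|S|+\frac1{16}\|G_{SS}\|^2\le C_1k+\eta^{-1}\|(G\zeta-m\mathbf 1)_S\|_1$ for all $S\subseteq[n]$ and $\zeta\in\mathcal N$.

For (E1), use (F1). By (F2), (E2) fails with probability at most $4^ne^{-sk/2}$, which suffices because $sk\ge n^{3/2}/\ln n$.

For (E3), let $\gamma$ be a standard Gaussian vector and $x$ a unit vector. Weighting the law of $\gamma$ by $e^{(\gamma^\top x)^2/4}/\sqrt2$ gives the law $N(0,I+xx^\top)$. Under this law, $\gamma^\top\zeta$ is a centered Gaussian variable, possibly zero. Whatever its variance, its density on $[m/2,\infty)$ is at most $2/(m\sqrt{2\pi e})\le1/(2m)$. Splitting at $m/2$, we get
$$\mathbb E\exp\Big(\frac{(\gamma^\top x)^2}4-\frac{|\gamma^\top\zeta-m|}\eta\Big)\le\sqrt2\Big(e^{-q/2}+\frac1q\Big)\le\frac3q.$$
For $S\neq\emptyset$, let $N_S$ be a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^{|S|}$ points. Since the rows of $G$ are independent,
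$$\mathbb E\sum_{\zeta\in\mathcal N}\sum_{S\ne\emptyset}\sum_{x\in N_S}\exp\Big(4|S|+\frac{\|G_{SS}x\|^2}4-\frac{\|(G\zeta-m\mathbf 1)_S\|_1}\eta\Big)\le e^{12k}\Big(1+\frac{15e^4}q\Big)^n\le e^{(12+15e^4)k}.$$
Markov's inequality and (F3) give (E3) with $C_1=13+15e^4$.

Assume (E1)–(E3) from now on, and fix $D\ge18$ with $16(C_1+3+D)\le D^2/4$.

*Step 2: the unsaturated block has small norm.* Let $0\le d\le D\sqrt k$, let $W=G-m\mathbf 1\mathbf 1^\top-dI$, and let $z\ge\beta\mathbf 1$. Put
$$p=z/\|z\|_1,\qquad S=\{i:\ |(Wp)_i|\le\eta\}.$$
Round each $p_j$ independently to one of the two adjacent multiples of $1/s$, obtaining a vector $\zeta$ with mean $p$. The numbers $s^2\operatorname{Var}\zeta_j\le\min\{1,sp_j\}$ lie in $[0,1]$ and sum to at most $s$. Thus, by (E2), the expectation over the rounding satisfies
$$\mathbb E\|(G(\zeta-p))_S\|^2\le s^{-2}\max_{|J|=s}\|G_{SJ}\|_F^2\le2\eta^2(|S|+k).$$
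By Cauchy–Schwarz, $\mathbb E\|(G(\zeta-p))_S\|_1\le\sqrt2\,\eta(|S|+k)$. Also $\mathbb E\|\zeta\|_1=1$. Since $\frac13+\frac{\sqrt2}3<1$, Markov's inequality provides an outcome $\zeta\in\mathcal N$ with
$$\|(G(\zeta-p))_S\|_1\le3\eta(|S|+k).$$
Now $G\zeta-m\mathbf 1=G(\zeta-p)+Wp+dp$, so
$$\eta^{-1}\|(G\zeta-m\mathbf 1)_S\|_1\le4|S|+3k+d\sqrt s\le4|S|+(3+D)k.$$
By (E3) and the choice of $D$, we conclude that $\|G_{SS}\|\le\frac D2\sqrt k$.

*Step 3: the other neurons.* Write $x=u+v$, with $u$ supported in $S$ and $v$ outside $S$. By (E1), Step 2 and the arithmetic–geometric mean inequality,
$$x^\top Gx\le\tfrac D2\sqrt k\,\|u\|^2+6\sqrt n\,\|u\|\|v\|+3\sqrt n\,\|v\|^2\le D\sqrt k\,\|u\|^2+\frac{4n}{\sqrt k}\|v\|^2.$$
For $i\notin S$ we have $|(Wz)_i|\ge\beta n\eta\ge\beta n\sqrt{\ln q/(2k)}$. This is at least $4n/(a\sqrt k)$ when $q_0$ is large. Finally, $x^\top\mathbf 1\mathbf 1^\top x\ge0$, and therefore
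$$x^\top Wx\le(D\sqrt k-d)\|x\|^2+a\sum_i|(Wz)_i|\,x_i^2.$$
Multiply by $t$. The choices $d=0$ and $d=D\sqrt k$ give the two claims. $\square$

### Proof (Lemma 5.2)

Subsets of balanced sets are balanced, so we may shrink $S$ to the support of the vector $x$ in Definition 5.1. The matrix $M=I-\sigma'(0)W_{SS}$ then satisfies $x_i(Mx)_i<0$ for all $i\in S$. Hence $(M+\Delta)x=0$ for a diagonal matrix $\Delta$ with positive diagonal, and
$$0=\det(M+\Delta)=\sum_{T\subseteq S}\det M_{TT}\prod_{i\in S\setminus T}\Delta_{ii}.$$
The term $T=\emptyset$ is positive, so $\det M_{TT}<0$ for some $T$.

Let $\mathbf 1_{T^c}$ be the indicator vector of $[n]\setminus T$. For $\zeta=W^{-1}\mathbf 1_{T^c}$, the vector $W\zeta$ vanishes exactly on $T$. If $S$ is balanced, we can instead choose $\zeta>0$ with this property, by adding a small multiple of $W^{-1}\mathbf 1_{T^c}$ to a balancing vector.

Let $\Phi(z)=z-\sigma(Wz)$. Subhomogeneity gives $\sigma'(t)\to0$ as $|t|\to\infty$, so
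$$\det\Phi'(t\zeta)\to\det M_{TT}<0\qquad\text{as }t\to\infty.$$
Fix a large $t$ and put $y=\Phi(t\zeta)$. Note that $y\ge0$ if $\zeta>0$. The map $\Phi$ is a bounded perturbation of the identity, so its Brouwer degree at $y$ on a large ball is $+1$. If $t\zeta$ were the only solution of $\Phi(z)=y$, that degree would be $-1$. $\square$

The proof of Proposition 5.3 needs vectors with prescribed signs and a small image.

**Lemma A.1.** There is an absolute constant $L$ such that the following holds for all large $p$. Let $M\in\mathbb R^{p\times p}$ have rows of norm at most $\rho$, where $\rho>0$, and let $\varepsilon$ be uniform on $\{\pm1\}^p$. With probability at least $1-e^{-p/16}$, there is $\xi\in\mathbb R^p$ with
$$0\le\varepsilon_i\xi_i\le1\ \text{ for all }i,\qquad\|\xi\|_1\ge p/8,\qquad\|M\xi\|_\infty\le L\rho.$$

*Proof.* Fix $\delta\in(0,1)$ with $(3e/\delta)^{2\delta}\le e^{1/16}$. Put $l=\lceil\delta p\rceil$, $L=8/\sqrt\delta$ and $\omega=p/(L\rho)$. Let $\mathcal V$ be the convex hull of the $2p$ rows of $\omega M$ and $-\omega M$. These generators have norm at most $p/L$. By the minimax theorem,
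$$\max_{0\le\varepsilon_i\xi_i\le1}\big(\|\xi\|_1-\omega\|M\xi\|_\infty\big)=\min_{v\in\mathcal V}\sum_i(1-\varepsilon_iv_i)_+.\tag{7}$$
It suffices to show that this value is at least $p/8$, since a maximizer then has the required properties.

Given $v\in\mathcal V$, average $l$ independent random generators with mean $v$. The mean squared error is at most $(p/L)^2/l$. So some such average $v'$ has $\|v-v'\|_1\le\sqrt p\cdot p/(L\sqrt l)\le p/8$. There are at most $\binom{3p}l\le e^{p/16}$ possible averages.

For a fixed $v'$, Hoeffding's inequality shows that at least $p/4$ indices have $\varepsilon_iv_i'\le0$, except with probability $e^{-p/8}$. If this holds for every average, then (7) is at least $p/4-p/8$. $\square$

### Proof (Proposition 5.3)

Excitability passes from a principal submatrix to the whole matrix, so assume that $r$ is even. Call the matrix $A$, and split its indices into halves $J_1,J_2$. By (F2), $\|A_{J_1J_1}\|_F^2\le3r^2/4$ except with probability $e^{-r^2/16}$. Condition on such a block. A set $J_0\subseteq J_1$ of at least $r/4$ of its rows then have norm at most $\rho=\sqrt{3r}$.

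For $j\in J_2$, let $T_j$ consist of those $i\in J_0$ for which $A_{ij}$ and $A_{ji}$ are both at least $1$ or both at most $-1$. Call their common sign $\varepsilon_i$. Each $i\in J_0$ belongs to $T_j$ independently with probability greater than $1/20$. Hence $|T_j|\ge r/160$ except with probability $e^{-cr}$.

Given $T_j$, the signs are independent and uniform. Except with probability $e^{-cr}$, Lemma A.1 applied to $A_{T_jT_j}$ provides a vector $\xi$, which we extend by zero. Put $x=e_j+\xi/(2L\rho)$.

For $i\in T_j$ we have $\varepsilon_i(Ax)_i\ge1-\frac12$, and so
$$x_i(Ax)_i\ge|x_i|/2\ge L\rho\,x_i^2.$$
At the index $j$ we have $x_j=1$ and, for an absolute $c_1>0$,
$$(Ax)_j\ge A_{jj}+\frac{\|\xi\|_1}{2L\rho}\ge A_{jj}+2c_1\sqrt r.$$
Also $A_{jj}\ge-c_1\sqrt r$ except with probability $e^{-cr}$.

Thus each $j\in J_2$ proves $c\sqrt r$-excitability except with probability $e^{-cr}$. Given $A_{J_1J_1}$, these $r/2$ trials use disjoint entries and are independent. They all fail with probability at most $e^{-cr^2}$. $\square$

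The next lemma will be used to find balanced sets.

**Lemma A.2.** Let $B$ be a $k\times N$ Gaussian matrix, where $8\mid k$ and $q=N/k$ exceeds an absolute constant. Put $h=\sqrt{\ln q}/100$. Call a unit vector $\lambda\in\mathbb R^k$ a *separator* if
$$B^\top\lambda\le0\qquad\text{and}\qquad\lambda^\top B\mathbf 1/N\ge-h.$$
The probability that $\|B\|\le q^2\sqrt N$ and that every set of $k/8$ coordinates supports a separator is at most $e^{-k^2}$.

*Proof.* Fix a $q^{-5/2}$-net of the unit sphere with at most $q^{3k}$ points, and put $H=16h+1$.

Assume the event in the statement. If $\lambda$ is a separator, at most $N/16$ entries of $B^\top\lambda$ are below $-16h$. Its nearest net point $\lambda'$ satisfies $\|B^\top(\lambda-\lambda')\|\le\sqrt k$, so at most $k\le N/16$ entries change by more than $1$. Therefore
$$B^\top\lambda'\text{ has at most }k\text{ entries above }1\text{ and at most }N/8\text{ entries below }-H.\tag{8}$$

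We now choose net points $\lambda_1,\dots,\lambda_{k/2}$ successively. Let $P_t$ project onto the orthogonal complement of $\lambda_1,\dots,\lambda_{t-1}$. Apply (F4) to $P_t$, take a separator supported in the resulting set, and let $\lambda_t$ be its nearest net point. Then $\lambda_t$ satisfies (8), and $\|P_t\lambda_t\|\ge8^{-1/2}-q^{-5/2}\ge1/4$.

It remains to show that such a sequence is unlikely to exist. Fix a deterministic sequence of net points with $\|P_t\lambda_t\|\ge1/4$ for all $t$. Given $B^\top\lambda_1,\dots,B^\top\lambda_{t-1}$, the entries $X_j$ of $B^\top\lambda_t$ are independent Gaussian variables with standard deviation at least $1/4$. Put
$$p=\mathbb P\big(N(0,1)>4(H+1)\big),\qquad f(x)=1_{\{x>1\}}+p\,1_{\{x<-H\}}.$$
Since $4(H+1)=0.64\sqrt{\ln q}+8$, we have $p\ge q^{-1/2}$ for large $q$.

If the conditional mean of $X_j$ is at most $-H$, then $\mathbb P(X_j<-H)\ge1/2$. Otherwise $\mathbb P(X_j>1)\ge p$. In both cases $\mathbb Ef(X_j)\ge p/2$. As $0\le f\le1$, it follows that
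$$\mathbb Ee^{-f(X_j)}\le1-\tfrac12\mathbb Ef(X_j)\le e^{-p/4}.$$
Property (8) implies $\sum_jf(X_j)\le k+pN/8$. By Markov's inequality, its conditional probability is at most $e^{k-pN/8}\le e^{k-k\sqrt q/8}$. Multiplying over $t$ and summing over sequences gives, for large $q$, the bound
$$\exp\Big(\frac{k^2}2\Big(3\ln q+1-\frac{\sqrt q}8\Big)\Big)\le e^{-k^2}.\qquad\square$$

### Proof (Theorem 5.4)

Let $N=\lfloor n/3\rfloor$. Decreasing $q$ by a factor of at most $2$, which only affects constants, we may assume that $k=N/q$ is a multiple of $8$. Take disjoint sets $J_1,J_2,J_3\subseteq[n]$ of size $N$, and put
$$B=G_{J_1J_2},\qquad u=B\mathbf 1/N,\qquad h=\frac{\sqrt{\ln q}}{100},\qquad m=\frac{qh}{256\sqrt k}.$$
Write $B_T$ for the rows of $B$ indexed by $T$.

*Step 1: many sets are nearly balanced.* The variable $N\|u\|^2$ has law $\chi^2_N$, and $m^2N^2$ is a constant multiple of $Nq^3\ln q$. By (F1) and (F2), except with probability $\exp(-cNq^3\ln q)$,
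$$\|B\|\le q^2\sqrt N\qquad\text{and}\qquad\|u\|^2\le m^2N/2.$$
Condition on such a $B$. At least $N/2$ indices have $|u_i|\le m$.

Let $b$ be a column of $G_{J_1J_3}$. Each of these indices independently satisfies
$$b_iu_i\le0,\qquad1\le|b_i|\le2$$
with probability greater than $1/8$. So at least $N/32$ of them do, except with probability $e^{-cN}$. The $N$ columns are independent, so some column $b$ has this property except with probability $e^{-cN^2}$. Fix such a column.

For the selected indices, $\tau_i=-u_i/b_i$ lies in $[0,m]$. Sort these indices by $\tau_i$, and form $\lfloor q/32\rfloor\ge q/64$ consecutive groups of size $k$. The ranges of $\tau_i$ within the groups have total length at most $m$. Hence at least $q/128$ groups have a range of length at most $128m/q$. For each such group $T$, any $\tau$ in its range satisfies
$$\tau\ge0,\qquad\|(u+\tau b)_T\|\le\sqrt k\cdot\frac{256\,m}q=h.\tag{9}$$

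*Step 2: few sets are defective.* Call a $k$-element set $T\subseteq J_1$ *defective* if $\|B_T\|\le q^2\sqrt N$ and no subset $S\subseteq T$ of size $k/8$ has both of these properties:

- $S$ supports no separator of $B_T$;
- $G_{SS}$ is $c_2\sqrt{k/8}$-excitable, where $c_2$ is the constant of Proposition 5.3.

For a fixed $T$, a set with the first property, when one exists, can be chosen as a function of $B_T$. This choice is independent of $G_{TT}$. So Lemma A.2 and Proposition 5.3 show that $T$ is defective with probability at most $e^{-ck^2}$.

Defectiveness depends only on the rows of $G$ in $T$, so it is independent for disjoint sets. We have $k\ge n^{3/4}/4$, which is much larger than $\ln N$. Thus the probability that there exist $\lceil q/128\rceil$ disjoint defective sets is at most
$$\big(N^ke^{-ck^2}\big)^{\lceil q/128\rceil}\le e^{-cqk^2}=e^{-cN^2/q}.$$

*Step 3: conclusion.* Since $q^4\ln q\le n$, the exceptional probabilities above sum to at most $\exp(-cnq^3\ln q)$. Outside these events, one of the groups $T$ satisfying (9) is not defective. It therefore contains a set $S$ with both properties of Step 2. We show that $S$ is balanced.

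If it is not, the convex set $\{(G\zeta)_S:\zeta>0\}$ misses the origin. By separation, there is a unit vector $\lambda$ supported in $S$ with $\lambda^\top G\zeta\le0$ for all $\zeta>0$. Hence $G^\top\lambda\le0$, and in particular $B^\top\lambda\le0$ and $\lambda^\top b\le0$. By (9),
$$\lambda^\top u\ge\lambda^\top(u+\tau b)\ge-h.$$
So $\lambda$ is a separator supported in $S$, a contradiction. $\square$

### Proof (Theorem 3.4 and Corollary 4.4)

The sets in Definition 3.1 are Borel, because their complements are projections of countable unions of compact sets. For a Borel set $\mathcal A$ and a deterministic matrix $E$, Cauchy–Schwarz gives
$$\mathbb P(G+E\in\mathcal A)^2=\Big(\mathbb E\,1_{\mathcal A}(G)\,e^{\langle G,E\rangle-\|E\|_F^2/2}\Big)^2\le\mathbb P(G\in\mathcal A)\,e^{\|E\|_F^2}.\tag{10}$$

*Lower bounds.* Apply Theorem 4.3(2) with $q=q_*$. By Proposition 4.2 and (3), there is a matrix $E$ with $\|E\|_F^2\le CR_n$ and $\mathbb P(G+E\in\mathcal C_n)\ge1/2$. By (10), for every $g>0$,
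$$\mathbb P(gG/\sqrt n\in\mathcal U_n)\ge\mathbb P(G\in\mathcal C_n)\ge e^{-CR_n}.$$
Now let $q=(Dg/a)^2$, which is at least $q_0$ when $g_0$ is large. If $q>n^{1/4}$, then $ng^6\ln g\ge cR_n$, and the bound just proved suffices. Otherwise Theorem 4.3(1) applies with $t=g/\sqrt n=a/(D\sqrt k)$. Then (3) and (10) give the additional bound
$$\mathbb P(gG/\sqrt n\in\mathcal U_n)\ge\tfrac14e^{-nq^3\ln q}\ge e^{-Cng^6\ln g}.$$

*Upper bounds.* Let $c_3$ be the constant of Theorem 5.4, and put $c_4=(c_3\sigma'(0)/2)^2$. Apply that theorem with $q=\min\{c_4g^2,q_*\}$, which is at least $q_1$ when $g_0$ and $n_0$ are large. Except with probability
$$\exp(-c_3nq^3\ln q)\le e^{-cR(n,g)},$$
the matrix $W=gG/\sqrt n$ has a balanced set $S$ for which $W_{SS}$ is $\kappa$-excitable, with $\kappa=c_3g/\sqrt q\ge2/\sigma'(0)$. Since $W$ is almost surely invertible, Lemma 5.2 gives $W\notin\mathcal U_n$. Taking $g=\sqrt n$ and using $\mathcal C_n\subseteq\mathcal U_n$ gives $\mathbb P(G\in\mathcal C_n)\le e^{-cR_n}$.

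Finally, this last bound and (10) show that $\mathbb P(G+E\in\mathcal C_n)\ge1/2$ forces $\|E\|_F^2\ge cR_n-\ln4$. Together with the shift constructed above, this proves Corollary 4.4. $\square$

### Proof (Theorem 3.5)

By Proposition 5.3, the matrix $gG/\sqrt n$ is $cg$-excitable except with probability $e^{-cn^2}$. For large $g_0$, Lemma 5.2 with $S=[n]$ gives the upper bound.

If $W+W^\top\preceq0$, then (5) gives uniqueness for every $y\in\mathbb R^n$. This condition is invariant under positive scaling. By (F1), the matrix $G-3\sqrt n\,I$ satisfies it with probability at least $1/2$. Inequality (10) now gives the lower bound $\frac14e^{-9n^2}$. $\square$
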